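\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fav}{F_{\mathrm{av}}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\eps}{\varepsilon}

\title{From Pairs to Sequences: A Commutator Law for Forgetting in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that fits tasks one after another can lose accuracy on the earlier ones. For linear regression with a shared solution and i.i.d.\ tasks, the two extremes are understood: forgetting after $k$ tasks is $\Theta(1/k)$ in the worst case, and it vanishes for all targets exactly when the task projections commute. We determine its size for every task distribution when the target is uniformly random. In every dimension and at every horizon, forgetting is equivalent, up to universal factors in value and in time, to the sum of two squared commutators that involve only a pair of tasks and the mean update. It follows that forgetting grows at most linearly between horizons, has a bounded sum over all horizons, and obeys explicit scaling laws for power-law data. We also determine what two-task experiments can certify about long sequences. If two-task forgetting is $\eps$, then peak forgetting is $O(\eps^{1/2})$ for a random target and $O(\eps^{1/4})$ for the worst target. Both exponents are optimal.
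\end{abstract}

\section{Introduction}

A continual learner sees its tasks in sequence, and fitting a new task can undo the fit of an old one. The basic theoretical problem is to predict the amount of this forgetting from properties of the tasks. In overparameterized linear regression, a line of work beginning with \citet{evron2022} has established that the worst-case rate under random sampling is $\Theta(1/k)$ \citep{evron2026,attia2025,dd2026a,dd2026b}. A worst-case rate does not tell us which tasks interfere. \citet{xu2026} therefore asked how the size and duration of forgetting depend on the task distribution.

We work in their model. Tasks are independent draws from a distribution $\Pi$, all are solved by one target $u$, and the learner moves to the nearest solution of each task. If $Q_t$ projects onto the row space of task $t$ and $P_t=I-Q_t$, forgetting is
\[
F^\Pi(k;u)=\E\Big[\frac1k\sum_{t=1}^k\|Q_tP_k\cdots P_1u\|_2^2\Big].
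\]
Xu and Ma express this quantity exactly through the spectrum of the operator $A\mapsto\E[PAP]$. They bound its decay by the smallest positive eigenvalue of the coverage matrix $H=\E Q$, and they show that it vanishes for all targets if and only if independent tasks commute.

These results leave the order of magnitude open. The exact expansion has coefficients of both signs, and small forgetting is the result of cancellation among them. The coverage bound ignores this cancellation, and in high dimension it begins to decay only after very many tasks. The commutation criterion says nothing about tasks that nearly commute. For the same reason, it has been unclear how much the many analyses of two tasks imply about long sequences.

We show that a quantitative form of commutation determines the whole forgetting curve. Let $M=I-H$ be the mean update. Its power $M^n$ is a filter that keeps the directions which $n$ tasks are unlikely to have learned. For independent tasks $Q,Q'$ and $[A,B]=AB-BA$, define the \emph{interference profile}
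\begin{equation}\label{eq:Phi}
\Phi(n)=\E\big\|[Q,M^n]\big\|_F^2+(n+1)\,\E\big\|[Q,M^nQ'M^n]\big\|_F^2 .
\end{equation}
For a uniformly random unit target in $\R^d$, forgetting after $k$ tasks is $\Theta(\Phi(\Theta(k))/d)$. All constants are universal. There is no assumption on the ranks of the tasks, their number, or the spectrum of $H$.

\paragraph{Our Contributions.}
\begin{enumerate}
\item \textbf{A two-sided law for every distribution.} We prove matching upper and lower bounds on forgetting in terms of $\Phi$. They cover the rise, the peak and the decay of the curve.
\item \textbf{Growth, decay and scaling laws.} For a random target, forgetting grows at most linearly from one horizon to a later one. Its sum over all horizons is bounded by a universal constant. We identify the directions that set its decay exponent and compute its order for power-law data.
\item \textbf{What two tasks certify.} Two-task forgetting $\eps$ limits peak forgetting to $O(\eps^{1/2})$ for a random target and to $O(\eps^{1/4})$ for the worst target, in any dimension. We construct distributions attaining both exponents.
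\end{enumerate}

\section{Setup}\label{sec:setup}

A task is a pair $(X,y)$ with $X\in\R^{n\times d}$ and $y=Xu$. We use $\Pi$ for the law of $X$ and let the target $u$ vary. Put $Q=X^+X$ and $P=I-Q$. The learner starts at $w_0=0$ and takes $w_t$ to be the solution of task $t$ nearest to $w_{t-1}$. Hence $u-w_k=W_ku$, where $W_k=P_k\cdots P_1$.

The loss of task $t$ is $\|Q_t(w-u)\|_2^2$, the squared distance to its solution set. This is the usual squared loss when the rows of $X_t$ are orthonormal, for example when a task is one unit-norm input. \citet{xu2026} use the loss matrix $C_t=X_t^\top X_t/n_t$. If $aQ_t\preceq C_t\preceq bQ_t$ almost surely, their forgetting lies between $a$ and $b$ times ours, and our results transfer with these factors.

We consider both the average and the maximum of $F^\Pi(k;u)$ over the unit sphere:
\[
\Fav(k)=\frac1{dk}\sum_{t=1}^k\E\|Q_tW_k\|_F^2,\qquad
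\Fmax(k)=\max_{\|u\|_2=1}F^\Pi(k;u).
\]
They satisfy $\Fav\le\Fmax\le d\Fav$. Throughout, $H=\E Q$ and $M=I-H$. The letters $c,C$ denote positive universal constants whose values may change.

\section{A Commutator Law for Forgetting}\label{sec:law}

We state the main result, outline the two halves of its proof, and then interpret the two terms of $\Phi$.

\begin{theorem}[Commutator law]\label{thm:law}
There are universal constants $K\in\mathbb N$ and $C$ such that, for every dimension $d$, every task distribution $\Pi$ and every $k\ge2$,
\[
\frac1C\,\Phi(Kk)\;\le\;d\,\Fav(k)\;\le\;C\,\Phi\big(\lfloor k/K\rfloor\big).
\]
\end{theorem}

\paragraph{Proof sketch.}
Write each update as its mean $M$ plus a centered fluctuation, and expand the product of updates. The resulting terms are orthogonal, and the total weight of those with $r$ fluctuations decays geometrically in $r$.

For the upper bound, we split each term according to the slowest spectral band of $H$ that it visits. This band supplies the exponential decay. If the term stays near the band, the Leibniz rule reduces it to the commutators in $\Phi$. If it leaves, some fluctuation crosses a spectral cutoff, and the first term of $\Phi$ pays for the crossing.

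For the lower bound, we keep the terms with at most one fluctuation. The mean term detects coupling between directions that are learned at comparable speeds. To detect coupling between slow and fast directions, we subtract two terms whose fluctuation occurs at different times. This removes the part of the fluctuation that commutes with $H$. Appendix~\ref{app:law} contains the full proof.

\medskip
The two terms of $\Phi$ describe different mechanisms. The first is \emph{drift}. In an eigenbasis of $H$, with eigenvalues $h_x$, it equals
\[
\sum_{x,y}\E[Q_{xy}^2]\,\big((1-h_x)^n-(1-h_y)^n\big)^2 .
\]
A task that mixes two directions is fitted by balancing the errors along them. If later tasks remove those errors at different speeds, the balance is lost. The second term is \emph{collision}. Each later task may conflict with the old one, but only on directions that remain unlearned.

Neither term can be omitted. Drift is zero whenever $H$ is a multiple of the identity. For the two equally likely inputs $(\pm\sqrt h,\sqrt{1-h})$, with $h$ small and $1\le n\le1/h$, drift is of order $h$ while collision is $O(h^2)$.

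Since $\Phi(0)=\E\|[Q,Q']\|_F^2=4d\Fav(2)$, the profile starts at the quantity whose vanishing is the zero-forgetting criterion of \citet{xu2026}. Theorem~\ref{thm:law} turns that criterion into an estimate at every horizon. The upper bound also applies to each individual unit target, because $\Fmax\le d\Fav$. We have not optimized $K$ or $C$, and the proof gives large values.

\section{Forgetting Curves and Their Interpretation}\label{sec:curves}

We use the law to bound how fast forgetting can rise, to describe its decay, and to evaluate it for anisotropic data.

\begin{corollary}[Growth is at most linear]\label{cor:growth}
For all $k\ge2$ and $k'\ge Ck$,
\[
\Fav(k')\le C\,\frac{k'}{k}\,\Fav(k).
\]
Moreover, $\Fav(k)\le Ck\Fav(2)$ for every $k$, and $\sup_k\Fav(k)\le C\sqrt{\Fav(2)}$. The exponent $1/2$ cannot be improved, even in dimension three.
\end{corollary}

\paragraph{Proof sketch.}
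Drift alone can grow quadratically in $n$. However, projections can produce a difference in learning speeds only by also producing collisions. A filtered form of this fact gives $\Phi(N)\le C(N/n)\Phi(n)$ for $N\ge2n$. See Appendix~\ref{app:growth}.

\medskip
Thus forgetting of a random target cannot appear abruptly after a quiet period. A measurement at any one horizon bounds the curve at all sufficiently later horizons.

To describe the decay, let $V_*$ be the orthogonal complement of the span of all common eigenvectors of the projections in the support of the task law. If $V_*\ne\{0\}$, let $g_*$ be the smallest eigenvalue of $H$ on $V_*$.

\begin{corollary}[Decay and cumulative forgetting]\label{cor:decay}
For every task distribution and $k\ge 2$,
\[
\Fav(k)\le\frac Cd\,\tr\big(HM^{\lfloor k/K\rfloor}\big),
\qquad\text{and}\qquad \sum_{k\ge1}\Fav(k)\le C .
\]
If $V_*\neq\{0\}$, then $(1-g_*)^{Ck}\le\Fav(k)\le\Fmax(k)\le(1-g_*)^{ck}$ for all sufficiently large $k$.
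\end{corollary}

\paragraph{Proof sketch.}
Each term of $\Phi(n)$ is at most $2\tr(HM^n)$, and common eigenvectors contribute to neither. On the slowest eigenspace in $V_*$, at least one of the terms is nonzero. See Appendix~\ref{app:decay}.

\medskip
The worst-case bound $O(1/k)$ is not summable, so no single distribution can attain it at every scale when the target is random. Also, a poorly covered direction slows the decay only if tasks fail to commute on it.

\begin{corollary}[Power-law data]\label{cor:power}
Let each task be one input $(\pm\sqrt{h_1},\dots,\pm\sqrt{h_d})$ with independent uniform signs, where $h_i\propto i^{-\gamma}$ and $\sum_ih_i=1$. For $d\ge d_0(\gamma)$, up to factors depending only on $\gamma$,
\[
d\,\Fav(k)\asymp
\begin{cases}
k/d,&0\le\gamma<\frac12,\quad 2\le k\le d,\\
(k/d)^{1/\gamma-1},&\frac12<\gamma<1,\quad d^{1-\gamma}\le k\le d,\\
k^{1/\gamma-1},&\gamma>1,\quad 2\le k\le d^{\gamma}.
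\end{cases}
\]
\end{corollary}

\paragraph{Proof sketch.}
Both commutators reduce to sums over the $h_i$. Appendix~\ref{app:power} evaluates them.

\medskip
The sign of the exponent changes at $\gamma=1$. For flatter spectra, forgetting increases until the number of tasks reaches the dimension. For steeper spectra it decreases from the start, however large the dimension is.

\section{Task Pairs, Worst-Case Targets, and Peak Forgetting}\label{sec:worst}

Averaging over the target gives all directions the same weight. A fixed target can instead be steered by one task into directions specific to that task, where interference is almost invisible to a two-task experiment. We show that pairs of tasks still control long sequences, with a different exponent.

\subsection{A bound from two tasks}

\begin{theorem}[Worst-target forgetting]\label{thm:worst}
Let $\eps=\Fmax(2)$. For every task distribution and every $k\ge2$,
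\[
\Fmax(k)\le\min\{80\,k\sqrt\eps,\;8/k\}.
\]
In particular, $\sup_k\Fmax(k)\le26\,\eps^{1/4}$.
\end{theorem}

\paragraph{Proof sketch.}
The bound $8/k$ follows from \citet{evron2026} and \citet{dd2026b}. For the other bound, we move an old task to the end of the sequence, one exchange at a time. An exchange can cost much more than $\eps$, but only on errors that both tasks observe. After $s\le\eps^{-1/4}$ steps, such errors have expected squared norm $O(s^{-2})$. The exchange at position $s$ therefore has squared cost $O(\sqrt\eps/s)$. Appendix~\ref{app:worst} gives the details.

\subsection{Attaining the fourth root}

\begin{theorem}[Hidden interference]\label{thm:hidden}
For every $k\ge4$, there is a uniform distribution on finitely many tasks, in finite dimension, such that
\[
\Fmax(2)\le67\,k^{-4}\qquad\text{and}\qquad\Fmax(k)\ge c/k .
\]
\end{theorem}

\paragraph{Proof sketch.}
The target direction is learned at rate $h=1/k$. Each task balances it against two directions specific to that task, which later tasks learn at rates $0$ and $2h$. The average of these rates is $h$, so one further task preserves the balance up to a squared error $O(h^4)$. After $a$ further tasks, the two sides have decayed by $(1-h)^a$ and $\frac12(1+(1-2h)^a)$. These differ by a constant when $a$ is of order $k$. Appendix~\ref{app:hidden} builds the tasks so that the two-task cancellation holds for every target.

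\paragraph{Implications for continual learning.}
Pairwise interference is a valid certificate for long sequences, and its strength depends on how the target is chosen. To rule out forgetting of the maximal order $1/k$ at horizon $k$, it suffices to have two-task forgetting $o(k^{-2})$ when the target is random. For the worst target, the threshold is $o(k^{-4})$. Our distribution-by-distribution law concerns random targets only. For the worst target we determine the peak exponent, and we leave open whether $k\sqrt\eps$ is sharp at horizons well below $\eps^{-1/4}$.

\section{Related Work}

\citet{evron2022} introduced the projection model of continual linear regression and related two-task forgetting to principal angles. For random sampling, the dimension-free upper bound was improved from $O(k^{-1/4})$ \citep{evron2026} to $O(k^{-1/2})$ \citep{attia2025}, then to $O(k^{-3/4})$ \citep{dd2026a}, and finally to the optimal $O(1/k)$ \citep{dd2026b}. \citet{sk2026} give near-optimal rates for general smooth convex losses. These bounds are uniform over distributions. We use the theorem of \citet{dd2026b} in Theorem~\ref{thm:worst}, and nowhere else.

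The closest work is \citet{xu2026}, which supplies our question, the coverage matrix, and the exact commutation criterion. Their second-moment operator also appears in analyses of the randomized Kaczmarz method \citep{agaskar2014}. They show that this operator does not determine forgetting exactly for a fixed target. Expanding the commutators in \eqref{eq:Phi} and using $Q^2=Q$ shows that $\Phi$ involves at most two copies of each task, except in $\E[Q'M^{2n}Q']$ and similar terms, which again involve only two. So, for a random target, second moments of $Q$ determine forgetting up to universal factors in value and in time.

Task similarity has mostly been studied for pairs of tasks or through pairwise overlaps \citep{doan2021,lee2021,goldfarb2024,hiratani2024}. Closed forms for many tasks are available under isotropic Gaussian designs \citep{lin2023}, and \citet{ding2024} give covariance-dependent bounds for SGD under moment conditions. To our knowledge, no earlier result gives matching bounds for arbitrary distributions of exactly fitted tasks, or the sharp relation between two-task and peak forgetting.

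\appendix

\section*{Contribution and Relation to Mathematical Tools}

The expansion of a random product around its mean is Hoeffding's orthogonal decomposition. It has long been used for least-mean-squares recursions \citep{aguech2000}. Commutators with Lipschitz spectral cutoffs are a standard localization device. Our task is to keep a commutator in every term of the expansion, together with the correct decay, and then to recover these commutators from forgetting itself. Inequality \eqref{eq:WY} is a filtered relative of the convexity of skew information \citep{wy1963}. The construction for Theorem~\ref{thm:hidden} is related to weighted shifts on trees that satisfy $V^{*2}V^2=(V^*V)^2$ without being quasinormal \citep{jjs2014}.

\paragraph{Guide to the appendix.} Appendix~\ref{app:prelim} fixes notation. Appendices~\ref{app:law}, \ref{app:curves} and~\ref{app:targets} prove the results of Sections~\ref{sec:law}, \ref{sec:curves} and~\ref{sec:worst}, respectively.

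\section{Preliminaries}\label{app:prelim}

We write $|\cdot|$ for the Frobenius or Euclidean norm. Almost surely, $Q=0$ on $\ker H$ and $Q=I$ on $\ker M$. These subspaces contribute nothing to $\Phi$ or to $d\Fav$. In proving Theorem~\ref{thm:law} and Lemma~\ref{lem:growth} we therefore remove them and assume $0\prec H\prec I$.

Work in an eigenbasis of $H$, with eigenvalues $h_x$. Put $\mu_x=1-h_x$ and $q_{xy}=\E Q_{xy}^2$. For any function $g$,
\begin{equation}\label{eq:diag}
\E|[Q,g(M)]|^2=\sum_{x,y}q_{xy}\big(g(\mu_x)-g(\mu_y)\big)^2 .
\end{equation}
Let $\alpha(n)=\E|[Q,M^n]|^2\le\Phi(n)$. Since $s\mapsto s^p$ is $p$-Lipschitz on $[0,1]$ for $p\ge1$,
\begin{equation}\label{eq:alpha}
\alpha(N)\le(N/n)^2\alpha(n)\qquad(N\ge n\ge1).
\end{equation}
We often use $\|HM^n\|_\op\le1/(n+1)$.

For any matrix $Y$, we have $[Q,Y]=QYP-PYQ$, and the two terms are orthogonal. Also $|QY|^2=|QYP|^2+|QYQ|^2\le|QYP|^2+|YQ|^2$. For deterministic $Y$, it follows that
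\begin{align}
\E|[Q,Y]|^2&\le|H^{1/2}Y|^2+|YH^{1/2}|^2,\label{eq:crude}\\
\E|QYP|^2&\ge|H^{1/2}Y|^2-|YH^{1/2}|^2.\label{eq:imbalance}
\end{align}

The symbols $D,D_1,D_2,\dots$ denote independent copies of $Q-H$, independent of $Q$. They satisfy $\E D=0$ and $\E D^2=HM$. A product of $a$ updates can be written as
\begin{equation}\label{eq:expand}
W_a=(M-D_a)\cdots(M-D_1).
\end{equation}
Multiplying out gives one term for each subset of positions occupied by a $D_i$. Distinct terms are orthogonal in $L^2$. They remain so after applying any linear map that is independent of the $D_i$.

Finally, let $Q=I-P$, $W_a$ and $W_b'$ be independent, and define
\[
L(a,b)=\E|QW_aPW_b'|^2,\qquad \Gamma(a)=\E|[Q,W_a]|^2 .
\]
Then
\begin{equation}\label{eq:sumL}
k\,d\Fav(k)=\sum_{a+b=k-1}L(a,b).
\end{equation}

\section{The Commutator Law}\label{app:law}

Each half of the proof works for all sufficiently large $K$, with $C$ depending only on $K$. Fixing one such $K$ gives Theorem~\ref{thm:law}.

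\subsection{Proof of the upper bound in Theorem~\ref{thm:law}}

\begin{lemma}\label{lem:upper}
If $n\ge1$ and $18n\le a\le\rho n$, then $\Gamma(a)\le C_\rho\Phi(n)$, where $C_\rho$ depends only on $\rho$.
\end{lemma}

\begin{proof}
Put $\Lambda=-n\log M$, so that $M^t=e^{-t\Lambda/n}$ and $H\preceq\Lambda/n$. If $g$ is $\ell$-Lipschitz on $[0,\infty)$ and constant on $[J,\infty)$, then $s\mapsto g(-\log s)$ is $\ell e^J$-Lipschitz. By \eqref{eq:diag},
\begin{equation}\label{eq:lip}
\E|[Q,g(\Lambda)]|^2\le\ell^2e^{2J}\Phi(n).
\end{equation}

For $0\le r\le a$ and functions $g_0,\dots,g_r$, let $X(g)$ be the family of random matrices
\[
X(g)_t=G_rD_rG_{r-1}\cdots G_1D_1G_0,\qquad G_i=g_i(\Lambda)M^{t_i},
\]
indexed by nonnegative integers with $t_0+\dots+t_r=a-r$. It is linear in each $g_i$. Give such families the seminorm $\|X\|_*^2=\sum_t\E|[Q,X_t]|^2$. Let $X^{(r)}=X(1,\dots,1)$. By \eqref{eq:expand},
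\[
\Gamma(a)=\sum_{r=0}^a\|X^{(r)}\|_*^2 .
\]
The term $r=0$ is $\alpha(a)\le\rho^2\Phi(n)$. Fix $r\ge1$.

\medskip\noindent\textbf{Step 1: locate the slowest band.}
For $j\ge0$, let $\chi_j$ equal $0$ up to $j-1$, equal $1$ from $j$ on, and be linear in between. Then $\chi_0(\Lambda)=I$, and $\chi_j(\Lambda)=0$ for large $j$. Telescoping first in $j$ and then in the position gives $X^{(r)}=\sum_{j\ge0}\sum_{p=0}^rX(f^{j,p})$, where
\[
f^{j,p}_i=\chi_{j+1}\ \ (i<p),\qquad f^{j,p}_p=\chi_j-\chi_{j+1},\qquad f^{j,p}_i=\chi_j\ \ (i>p).
\]
Fix $j,p$ and write $f=f^{j,p}$. Define
\[
\varphi=1-\chi_{j+2},\qquad \psi=1-\chi_{j+3},\qquad \omega=1-\chi_{j+4}.
\]
These satisfy $\varphi f_p=\psi f_p=f_p$, $\varphi(1-\psi)=0$ and $\omega\psi=\psi$. Telescoping once more,
\[
X(f)=X(\psi f_0,\dots,\psi f_r)+\sum_{p'\ne p}X\big(\psi f_0,\dots,\psi f_{p'-1},(1-\psi)f_{p'},f_{p'+1},\dots,f_r\big).
\]

Consider a summand $X(g)$ in the last sum. Let $X^{[i]}$ be obtained from it by multiplying $g_i$ by $\varphi$. Then $X^{[p]}=X(g)$ and $X^{[p']}=0$. The difference $X^{[i]}-X^{[i-1]}$ is $X(g)$ with $D_i$ replaced by $[\varphi(\Lambda),D_i]$. So $X(g)$ is a signed sum of at most $r$ such families. We call them \emph{crossing terms}.

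In $X(\psi f_0,\dots,\psi f_r)$, we may replace each $D_i$ by $\widehat D_i=\omega(\Lambda)D_i\omega(\Lambda)$ without changing the product. The Leibniz rule expands its commutator with $Q$ into $2r+1$ \emph{local terms}. In each of them, one factor $\widehat D_i$ or $G_i$ is replaced by its commutator with $Q$.

For each $j$, there are at most $(r+1)(r^2+2r+1)=(r+1)^3$ terms in all.

\medskip\noindent\textbf{Step 2: remove the ordinary factors.}
Put $j_-=\max(j-1,0)$ and $z=e^{j_-/(2n)}\le e^{j/2}$. Every $g_i$ above takes values in $[0,1]$ and vanishes below $j_-$. On its support, the eigenvalues $\mu$ of $M$ satisfy $z\le\mu^{-1/2}$. With $G(t)=g_i(\Lambda)M^t$, we obtain
\begin{equation}\label{eq:peel}
z^tG(t)^2\preceq I,\qquad \sum_{t\ge0}z^tG(t)^2H\preceq I,\qquad \sum_{t\ge0}z^{t+1}G(t)^2HM\preceq\tfrac23I .
\end{equation}
Indeed, with $s=\sqrt\mu$, the eigenvalues of the two sums are at most $(1-s^2)/(1-s^3)\le1$ and $(s+s^2)/(1+s+s^2)\le2/3$. The last inequality shows that, for $Y$ independent of $D$,
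\begin{equation}\label{eq:peel2}
\sum_{t\ge0}z^{t+1}\,\E|DG(t)Y|^2\le\tfrac23\,\E|Y|^2 .
\end{equation}
The same holds for multiplication on the right. It also holds for $\widehat D$, because $\E\widehat D^2\preceq\omega(\Lambda)^2HM$.

In each estimate below, we insert $1=z^{-a}z^{t_0+\dots+t_r+r}$ and remove factors from the two ends of the product, working toward the commutator.

\medskip\noindent\textbf{Step 3: crossing terms.}
Let $Y$ be a crossing term. By \eqref{eq:crude} and symmetry, it suffices to bound $\sum_t\E|H^{1/2}Y_t|^2$. The index $t_0$ is determined by the others. Remove $G_0$ by the first inequality in \eqref{eq:peel}, and then let $t_1,\dots,t_r$ range freely. Remove $H^{1/2}G_r$ by the second inequality. Each of the $r-1$ ordinary factors $D_i$ is then removed by \eqref{eq:peel2}, together with the $G$ on its inner side. Since $[\varphi(\Lambda),H]=0$, inequality \eqref{eq:lip} gives
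\[
\|Y\|_*^2\le2z^{1-a}(\tfrac23)^{r-1}\,\E|[\varphi(\Lambda),D]|^2\le2z^{1-a}(\tfrac23)^{r-1}e^{2(j+2)}\Phi(n).
\]

\medskip\noindent\textbf{Step 4: local terms.}
Suppose first that the commutator falls on $\widehat D_i$. Remove $G_0$ and $G_r$ by the first inequality in \eqref{eq:peel}. For fixed $t_1,\dots,t_{r-1}$, there are at most $a$ choices of $(t_0,t_r)$. By \eqref{eq:peel2}, the expected squared norms sum to at most
\[
a\,z^{1-a}(\tfrac23)^{r-1}\,\E|[Q,\widehat D]|^2 .
\]
Write $\widehat D=T\widetilde DT$, with $T=\omega(\Lambda)e^\Lambda$ and $\widetilde D=M^nDM^n$. We have $\|T\|_\op\le e^{j+4}$, and $\E|[Q,T]|^2\le4e^{4(j+4)}\Phi(n)$ by \eqref{eq:lip}. Also $\E\widetilde D^2\preceq HM^{2n}\preceq I/n$. Centering decreases a second moment, so $\E|[Q,\widetilde D]|^2\le\Phi(n)/n$. The Leibniz rule yields
\[
\E|[Q,\widehat D]|^2\le Ce^{6j}\Phi(n)/n .
\]

Suppose next that the commutator falls on $G_i$. The function $\psi(\lambda)f_i(\lambda)e^{-t_i\lambda/n}$ is $(2+\rho)e^{-t_ij_-/n}$-Lipschitz and vanishes beyond $j+3$. Thus
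\[
z^{t_i}\,\E|[Q,G_i]|^2\le(2+\rho)^2e^{2(j+3)}\Phi(n).
\]
Let $\nu\in\{1,2\}$ be the number of factors $\widehat D$ adjacent to $G_i$. These are removed last, using $\E\widehat D^2\preceq\frac{j+4}nI$. The other $r-\nu$ are removed by \eqref{eq:peel2}. The indices not summed in this way are $t_0,t_i,t_r$, and they have at most $a^\nu$ joint values once the others are fixed. The expected squared norms therefore sum to at most
\[
z^{\nu-a}(\tfrac23)^{r-\nu}\big(\rho(j+4)\big)^\nu(2+\rho)^2e^{2(j+3)}\Phi(n).
\]

\medskip\noindent\textbf{Step 5: sum.}
Every bound in Steps 3 and 4 is at most $C_\rho(2/3)^rz^{-a}e^{7j}\Phi(n)$. Since $a\ge18n$, we have $z^{-a}\le e^{9-9j}$. By the triangle inequality,
\[
\|X^{(r)}\|_*\le C_\rho(r+1)^3(\tfrac23)^{r/2}\sqrt{\Phi(n)}\,\sum_{j\ge0}e^{-j}.
\]
Squaring and summing over $r$ proves the lemma.
\end{proof}

We now deduce the upper bound. We have $L(a,b)\le\Gamma(a)$. The identity
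\[
QW_aPW'_b=QW_aW'_bP+QW_a[P,W'_b]
\]
also gives $L(a,b)\le2\Gamma(a+b)+2\Gamma(b)$. When $a+b=k-1$, one of $a,b$ is at least $k/4$. By \eqref{eq:sumL},
\[
d\Fav(k)\le4\max_{k/4\le a\le k}\Gamma(a).
\]
Let $K\ge72$ and $n=\lfloor k/K\rfloor$. If $n\ge1$, apply Lemma~\ref{lem:upper} with $\rho=2K$. If $n=0$, then $k<K$, and the Leibniz rule gives $\Gamma(a)\le a^2\Phi(0)$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:law}}

Put $f=d\Fav(k)$. In $L(a,b)$, replace $W'_b$ by its mean using Jensen's inequality, and keep the terms of \eqref{eq:expand} with at most one fluctuation. Multiplying on the right by more factors $M$ cannot increase a norm. So \eqref{eq:sumL} gives
\begin{align}
\sum_{a+b=k-1}\E|QM^aPM^b|^2&\le kf,\label{eq:zero}\\
\sum_{i+j\le k-2}\E|QM^iDM^jPM^k|^2&\le kf.\label{eq:one}
\end{align}

\begin{lemma}\label{lem:drift}
There is a universal $K_0$ such that $\alpha(N)\le C(N/k)^2f$ for all $N\ge K_0k$.
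\end{lemma}

\begin{proof}
The term $b=0$ of \eqref{eq:zero} gives $\alpha(k-1)\le2kf$. By \eqref{eq:alpha}, this settles the case $k<16$.

Assume $k\ge16$. Put $m=\lflo k/8\rfloor$, so that $8m\le k\le16m$, and let $s_x=\mu_x^m$. Fix $0<\sigma\le1/2$. In this proof, $A\lesssim B$ means $A\le C\sigma^{-C}B$.

\medskip\noindent\textbf{Step 1: comparable speeds.}
By \eqref{eq:zero}, some $b<m$ has $\E|QM^aPM^b|^2\le16f$, where $a=k-1-b\in[m,16m]$. With $Y=M^mQM^aPM^m$, we have $M^m[Q,M^a]M^m=Y-Y^\top$. Hence
\[
\sum_{x,y}q_{xy}\,s_x^2s_y^2\big(s_x^{a/m}-s_y^{a/m}\big)^2\le64f .
\]
Using $|s^p-t^p|\ge\max(s,t)^{p-1}|s-t|$, we conclude that
\begin{equation}\label{eq:near}
\sum_{x:\,s_x\ge\sigma}\ \sum_yq_{xy}\,s_y^2(s_x-s_y)^2\lesssim f .
\end{equation}
It remains to remove the factor $s_y^2$.

\medskip\noindent\textbf{Step 2: shift the fluctuation in time.}
For $0\le i<m$, let
\[
Z_i=M^i[M^{i+1},D]=M^{2i+1}D-M^iDM^{i+1}.
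\]
For $2m\le j<4m$, the matrix $QZ_iM^jPM^k$ is the difference of the matrices in \eqref{eq:one} indexed by $(2i+1,j)$ and $(i,i+1+j)$. Both index maps are injective, and $2i+1+j\le k-2$. Averaging over $j$, we find one such $j$ with
\begin{equation}\label{eq:shift}
\sum_{i<m}\E|QZ_iM^jPM^k|^2\le\frac{4kf}{2m}\le32f .
\end{equation}

Let $\Theta$ project onto the coordinates with $s_x\ge\sigma$. Let $g$ equal $0$ up to $\sigma$, equal $1$ from $2\sigma$ on, and be linear in between. Put $G=g(M^m)$ and $X_i=Z_iM^jG$. Since $G\Theta=G$,
\[
QX_iP\Theta=QZ_iM^jPG+QZ_iM^j[G,P]\Theta .
\]
The first term is controlled by \eqref{eq:shift}, because $\|M^{-k}G\|_\op\le\sigma^{-16}$. For the second, $\E Z_i^\top Z_i\preceq4H$ gives
\[
\sum_{i<m}\E\big|Z_iM^j[G,P]\Theta\big|^2\le4\sum_{x:\,s_x\ge\sigma}\ \sum_yq_{xy}\,mh_y\mu_y^{2j}\big(g(s_x)-g(s_y)\big)^2 .
\]
Here $mh_y\mu_y^{2j}\le mh_y\mu_y^{2m}s_y^2\le s_y^2$, and $g$ is $\sigma^{-1}$-Lipschitz. So \eqref{eq:near} applies, and
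\begin{equation}\label{eq:controlled}
\sum_{i<m}\E|QX_iP\Theta|^2\lesssim f .
\end{equation}

\medskip\noindent\textbf{Step 3: separated speeds.}
Define
\[
w_{yx}=\sum_{i<m}\E(X_i)_{yx}^2=q_{xy}\,g(s_x)^2\mu_x^{2j}\sum_{i<m}\mu_y^{2i}\big(\mu_x^{i+1}-\mu_y^{i+1}\big)^2,
\]
and let $U=\sum_i\E|QX_i|^2=\sum_{x,y}h_yw_{yx}$. Since $X_i\Theta=X_i$, we have $|QX_iP|^2=\langle QX_iP\Theta,QX_i\rangle$. By \eqref{eq:imbalance}, \eqref{eq:controlled} and Cauchy--Schwarz,
\begin{equation}\label{eq:bootstrap}
\sum_{x,y}(h_y-h_x)w_{yx}\le\sum_i\E|QX_iP|^2\lesssim\sqrt{fU}.
\end{equation}
Only pairs with $s_x\ge\sigma$ occur. Call such a pair \emph{near} if $s_y>\sigma^2$, and \emph{far} otherwise.

For a near pair, $mh_x$ and $mh_y$ are at most $\log\sigma^{-2}$, and $|\mu_x^{i+1}-\mu_y^{i+1}|\le\sigma^{-2}|s_x-s_y|$. Therefore \eqref{eq:near} gives
\[
\sum_{\text{near}}(h_x+h_y)w_{yx}\lesssim f .
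\]
For a far pair, $\mu_y\le\mu_x^2$, so $\mu_y/\mu_x\le\sqrt{\mu_y}$. Thus
\[
h_y-h_x\ge\mu_x(1-\sqrt{\mu_y})\ge\sigma h_y/2 .
\]
Now \eqref{eq:bootstrap} gives $U\lesssim f+\sqrt{fU}$, and hence $U\lesssim f$.

Take a far pair with $s_x\ge2\sigma$. Then $g(s_x)=1$, $\mu_x^{2j}\ge\sigma^8$, and $\mu_x^{i+1}-\mu_y^{i+1}\ge\sigma(1-\mu_y^{(i+1)/2})$. Consequently,
\[
h_yw_{yx}\ge\sigma^{10}q_{xy}\sum_{i<m}(\mu_y^i-\mu_y^{i+1})\,\mu_y^i\big(1-\mu_y^{(i+1)/2}\big)^2
\ge\sigma^{10}q_{xy}\int_{s_y}^1v(1-\sqrt v)^2\,dv .
\]
The last step compares each summand with the integral over $[\mu_y^{i+1},\mu_y^i]$. The integral is at least $c$, because $s_y\le1/4$. So the sum of $q_{xy}$ over these pairs is $\lesssim f$. Together with \eqref{eq:near}, this proves that for a universal $C_0$,
\begin{equation}\label{eq:allpairs}
\sum_{x:\,s_x\ge2\sigma}\ \sum_yq_{xy}(s_x-s_y)^2\le C_0\sigma^{-C_0}f .
\end{equation}

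\medskip\noindent\textbf{Step 4: sum over scales.}
Let $p=N/m$. Group the pairs according to $\max(s_x,s_y)\in(2^{-l-1},2^{-l}]$, and apply \eqref{eq:allpairs} with $\sigma=2^{-l-2}$. Since $|s^p-t^p|\le p\max(s,t)^{p-1}|s-t|$,
\[
\alpha(N)\le2p^2\sum_{l\ge0}2^{-2l(p-1)}\,C_02^{C_0(l+2)}f .
\]
This is at most $Cp^2f$ as soon as $2(p-1)\ge C_0+1$.
\end{proof}

It remains to bound the collision term at $n=Kk$, where $K\ge K_0+2$. There are at least $k/4$ integers between $\lfloor(k-2)/4\rfloor$ and $\lfloor(k-2)/2\rfloor$, and each such integer $i$ satisfies $2i+1\ge k/5$. By \eqref{eq:one}, some $i,j$ in this range have
\[
\E|QM^iDM^jPM^k|^2\le16f/k .
\]
We use the identity
\begin{align*}
QM^nDM^nP={}&M^{n-i}\,(QM^iDM^jP)\,M^{n-j}\\
&+[Q,M^{n-i}]M^iDM^nP+M^{n-i}QM^iDM^j[M^{n-j},P].
\end{align*}
The expected squared norms of the three terms are at most
\[
\frac{16f}k,\qquad \frac{\alpha(n-i)}{2i+1},\qquad \frac{\alpha(n-j)}{2j+1}.
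\]
By Lemma~\ref{lem:drift},
\[
\E|[Q,M^nDM^n]|^2=2\E|QM^nDM^nP|^2\le CK^2f/k .
\]
Replacing $D$ by $Q'=D+H$ adds exactly $\E|[Q,HM^{2n}]|^2$. The function $s\mapsto s^2(1-s^{1/n})$ is $(1/n)$-Lipschitz on $[0,1]$, so this addition is at most $\alpha(n)/n^2$. Combining the estimates gives $\Phi(Kk)\le CK^3f$. \qed

\section{Forgetting Curves}\label{app:curves}

We first record an upper bound on the profile. By \eqref{eq:crude},
\begin{equation}\label{eq:trace}
\Phi(n)\le2\tr(HM^{2n})+2(n+1)\tr(H^2M^{2n})\le4\tr(HM^n).
\end{equation}

\subsection{Proof of Corollary~\ref{cor:growth}}\label{app:growth}

\begin{lemma}\label{lem:growth}
If $n\ge1$ and $N\ge2n$, then $\Phi(N)\le C(N/n)\Phi(n)$.
\end{lemma}

\begin{proof}
For any random matrix $Z$, we have $|H^{-1/2}\E[Q'Z]|^2\le\E|Z|^2$. To see this, pair the left side with a fixed matrix $T$, apply Cauchy--Schwarz, and use $\E|Q'H^{-1/2}T|^2=|T|^2$.

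Put $R=M^n$, $B=RQ'R$ and $\Delta=R\,\E\big(Q'[R^2,Q']\big)R$. Then $R^4H=\E B^2-\Delta$, so $\Delta$ is symmetric. It follows that
\[
[Q,R^4H]=Y-Y^\top,\qquad Y=\E_{Q'}\big(B[Q,B]\big)+\Delta Q .
\]
The preceding inequality gives
\[
\E|H^{-1/2}Y|^2\le2\E|[Q,B]|^2+2\alpha(2n)\|R^2H\|_\op\le6\Phi(n)/n .
\]
Therefore
\begin{equation}\label{eq:WY}
\sum_{x,y}q_{xy}\frac{(h_x\mu_x^{4n}-h_y\mu_y^{4n})^2}{h_x+h_y}\le\frac{24\,\Phi(n)}n .
\end{equation}
Call a pair \emph{slow} if $h_x,h_y\le1/(10n)$. On this interval, the derivative of $h(1-h)^{4n}$ is at least $0.3$. So the sum of $q_{xy}(h_x-h_y)^2/(h_x+h_y)$ over slow pairs is at most $C\Phi(n)/n$.

For $0\le t\le s\le1$ and $p\ge1$, convexity gives $s^p-t^p\le(s-t)\min\{p,1/(1-t)\}$. Let $N'\in\{N-n,N\}$. Apply this inequality to $\mu_x,\mu_y$ for slow pairs, and to $\mu_x^n,\mu_y^n$ for all others. We obtain
\[
(1+Nh_y\mu_y^{2n})(\mu_x^{N'}-\mu_y^{N'})^2\le
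\begin{cases}
4N(h_x-h_y)^2/(h_x+h_y)&\text{for slow pairs},\\
C(N/n)(\mu_x^n-\mu_y^n)^2&\text{otherwise}.
\end{cases}
\]
Summing against $q_{xy}$ gives
\[
\alpha(N)+N\,\E\big|[Q,M^{N-n}]RH^{1/2}\big|^2\le C(N/n)\Phi(n).
\]
Finally, $M^NQ'M^N=M^{N-n}BM^{N-n}$. By the Leibniz rule,
\[
\E|[Q,M^NQ'M^N]|^2\le3\E|[Q,B]|^2+6\E\big|[Q,M^{N-n}]RH^{1/2}\big|^2\le C\Phi(n)/n .\qedhere
\]
\end{proof}

For $k'\ge2K^2k$, Theorem~\ref{thm:law} and Lemma~\ref{lem:growth} give
\[
d\Fav(k')\le C\Phi(\lfloor k'/K\rfloor)\le C\frac{k'}k\Phi(Kk)\le C\frac{k'}k\,d\Fav(k).
\]
Taking $k=2$ gives $\Fav(k')\le Ck'\Fav(2)$ for $k'\ge4K^2$. For smaller $k'$, use $L(a,b)\le\Gamma(a)\le a^2\Phi(0)$. By \eqref{eq:trace}, we also have $\Fav(k')\le C/k'$. The geometric mean of these two bounds is $C\sqrt{\Fav(2)}$.

For sharpness, fix $k\ge4$ and work in $\R^3$. Draw the inputs $e_1$ and $(e_1+e_2)/\sqrt2$ with probability $1/k$ each, and draw $e_3$ otherwise. Then $\Fav(2)\asymp k^{-2}$. With probability at least $c$, each of the first two inputs occurs exactly once among $k$ tasks. On that event, the earlier of the two has $|Q_tW_k|^2=1/4$. Thus $\Fav(k)\ge c/k$. \qed

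\subsection{Proof of Corollary~\ref{cor:decay}}\label{app:decay}

The first bound follows from \eqref{eq:trace}. Summing it proves the second, because $\sum_n\tr(HM^n)\le d$ and $\Fav(1)=0$.

The space $V_*^\perp$ is invariant and the tasks commute on it, so we may restrict to $V_*$. Eigenvectors of $H$ with eigenvalue $0$ or $1$ are common eigenvectors, so $0<g_*<1$. Inequality \eqref{eq:trace} gives $\Phi(n)\le4d(1-g_*)^n$.

Let $E\subseteq V_*$ be the eigenspace of $g_*$. If $Q$ fails to preserve $E$ with positive probability, then $\alpha(n)\ge c_\Pi(1-g_*)^{2n}$ for $n\ge1$, by \eqref{eq:diag}. Otherwise $E$ is invariant. It contains no common eigenvector, so the tasks do not commute almost surely on it. In that case the collision term is at least $c_\Pi(1-g_*)^{4n}$. Theorem~\ref{thm:law} and $\Fmax\le d\Fav$ now give the claim. For large $k$, the factors $c_\Pi$ and $d$ are absorbed into the exponents. \qed

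\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}

Here $Q=xx^\top$, $H=\operatorname{diag}(h_i)$ and $q_{ij}=h_ih_j$. Put $A_n=\sum_ih_i\mu_i^n$ and $B_n=\sum_ih_i^2\mu_i^n$. Then
\[
\alpha(n)=2(A_{2n}-A_n^2)\le2\sum_ih_i(1-\mu_i^n)^2 .
\]
For an independent input $x'$, let $y=M^nx'$. We have $|y|^2=A_{2n}$ and
\[
|[xx^\top,yy^\top]|^2=2\langle x,y\rangle^2\big(A_{2n}-\langle x,y\rangle^2\big).
\]
Moreover, $\E\langle x,y\rangle^2=B_{2n}$ and $\E\langle x,y\rangle^4\le3B_{2n}^2\le3h_1A_{2n}B_{2n}$. If $h_1\le1/6$, the collision term is therefore comparable to $(n+1)A_{2n}B_{2n}$.

Both arguments of $\Phi$ in Theorem~\ref{thm:law} satisfy $n+1\asymp k$. Implicit constants below depend only on $\gamma$.

For $\gamma<1$, we have $h_i\asymp d^{\gamma-1}i^{-\gamma}$, $h_1\le1/6$ and $A_{2n}\asymp1$. Hence
\[
kB_{2n}\lesssim\Phi(n)\lesssim\sum_ih_i\min(1,kh_i).
\]
If $\gamma<1/2$, the right side is $O(k/d)$, and the indices $i\ge d/2$ give a matching lower bound. If $1/2<\gamma<1$, put $i_*=(kd^{\gamma-1})^{1/\gamma}\in[1,d]$. The right side is $O(i_*/k)$, and the indices in $[i_*/2,i_*]$ give a matching lower bound. Finally, $i_*/k=(k/d)^{1/\gamma-1}$.

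For $\gamma>1$, we have $h_i\asymp i^{-\gamma}$ and $A_n\asymp A_{2n}\asymp k^{1/\gamma-1}$. Inequality \eqref{eq:trace} gives the upper bound. Once $k$ exceeds a constant, $\alpha(n)\ge A_{2n}$. For bounded $k$, use $\alpha(n)\ge h_1h_2(\mu_2^n-\mu_1^n)^2\gtrsim1$ at $n=Kk$. \qed

\section{Worst-Case Targets}\label{app:targets}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

Let $S(A)=\E[PAP]$. Theorem~3.1 of \citet{dd2026b}, applied to a random projection, states that for every symmetric $A$ and every integer $s\ge0$,
\begin{equation}\label{eq:DD}
\|S^s(\mathrm{Id}-S)A\|_\op\le\frac3{s+1}\|A\|_\op .
\end{equation}

Fix a unit vector $u$. We first recall the leave-one-out argument of \citet{evron2026}. If $W^{(t)}$ is the product $W_k$ with its $t$-th factor omitted, then
\[
|Q_tW_ku|^2\le2|Q_tW^{(t)}u|^2+2|Q_tW_{t-1}u|^2 .
\]
Since $H=(\mathrm{Id}-S)I$, inequality \eqref{eq:DD} gives $\E|Q_tW^{(t)}u|^2=u^\top S^{k-1}(H)u\le3/k$. Also $\sum_t|Q_tW_{t-1}u|^2\le1$. Thus $\Fmax(k)\le8/k$. This is at most $8k\sqrt\eps$ when $k^2\sqrt\eps\ge1$. From now on we assume $k^2\sqrt\eps\le1$.

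\begin{lemma}\label{lem:two}
For orthogonal projections $Q_1,Q_2$ and a vector $v$, put
\[
r=|Q_1P_2P_1v|^2+|Q_2P_1P_2v|^2,\qquad m=|Q_1Q_2v|^2+|Q_2Q_1v|^2 .
\]
Then
\[
|[Q_1,Q_2]v|^2\le r/2+\sqrt{rm},\qquad \big|m-2\langle Q_1v,Q_2v\rangle\big|\le\sqrt{2r}\,|v| .
\]
\end{lemma}

\begin{proof}
The space is an orthogonal sum of common invariant lines and of common invariant planes on which both projections have rank one \citep{halmos1969}. By Cauchy--Schwarz, it suffices to treat one summand. On a line, both left sides vanish.

On a plane, write $Q_i=x_ix_i^\top$, with $\kappa=\langle x_1,x_2\rangle\ge0$ and $\zeta^2=1-\kappa^2$. Let $v_i=\langle x_i,v\rangle$. Direct calculation gives
\[
|[Q_1,Q_2]v|^2=\kappa^2\zeta^2|v|^2,\qquad r=\kappa^2\zeta^2\,v^\top(P_1+P_2)v,\qquad m=\kappa^2(v_1^2+v_2^2).
\]
The eigenvalues of $P_1+P_2$ are $1\pm\kappa\ge\zeta^2/2$. Hence $\kappa^2\zeta^4|v|^2\le2r$. The first claim follows from $2|[Q_1,Q_2]v|^2=r+\zeta^2m$ and $\zeta^4m\le4r$.

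For the second, use $\zeta^2|v|^2=v_1^2+v_2^2-2\kappa v_1v_2$ to obtain
\[
m-2\kappa v_1v_2=\zeta^2\,v^\top(I-Q_1-Q_2)v .
\]
Its absolute value is at most $\kappa\zeta^2|v|^2\le\sqrt{2r}\,|v|$.
\end{proof}

Apply the lemma to two independent tasks and a fixed vector with $|v|\le1$. Then $\E r\le4\eps$. Also $\E m=2v^\top Bv$, where $B=\E[QHQ]$, and $\E\langle Q_1v,Q_2v\rangle=v^\top H^2v$. The second inequality of the lemma gives $\|B-H^2\|_\op\le\sqrt{2\eps}$. Since $(\mathrm{Id}-S)^2I=2H^2-B$,
\[
B=2(B-H^2)+(\mathrm{Id}-S)^2I\preceq3\sqrt\eps\,I+(\mathrm{Id}-S)^2I .
\]
The map $S$ preserves the positive semidefinite order, and $S(I)\preceq I$. Apply $S^s$, and use \eqref{eq:DD} with exponents $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. For $s<k$, this gives
\[
\E\big[(W_su)^\top B\,W_su\big]\le3\sqrt\eps+\frac{36}{(s+1)^2}\le\frac{39}{(s+1)^2}.
\]
For $Q,Q'$ independent of $W_s$, the first inequality of the lemma now yields
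\begin{equation}\label{eq:swap}
\E|[Q,Q']W_su|^2\le2\eps+\frac{\sqrt{312\,\eps}}{s+1}\le\frac{20\sqrt\eps}{s+1}.
\end{equation}

Finally, move $P_t$ to the left end of $W_k$ and use $Q_tP_t=0$:
\[
Q_tW_ku=\sum_{s=t+1}^kQ_tP_k\cdots P_{s+1}\,[P_s,P_t]\,P_{s-1}\cdots P_{t+1}W_{t-1}u .
\]
To the right of $[P_s,P_t]$ stands a product of $s-2$ updates that are independent of tasks $s$ and $t$. By \eqref{eq:swap} and the triangle inequality in $L^2$,
\[
\E|Q_tW_ku|^2\le20\sqrt\eps\,\Big(\sum_{s=2}^k(s-1)^{-1/2}\Big)^2\le80k\sqrt\eps .
\]
The bound on the peak is the geometric mean of $80k\sqrt\eps$ and $8/k$. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

\paragraph{The tasks.}
Put $h=1/k$, $\ell=2k+1$ and $N=\ell k^4$. Consider a tree whose root $o$ has two children, a leaf $z$ and a vertex $g_1$. The latter begins a path $g_1,g_2,\dots,g_\ell$. Assign the rates
\[
a_o=h,\qquad a_z=0,\qquad a_{g_i}=(\ell-i)h^2 .
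\]
Thus $a_{g_1}=2h$, and both leaves have rate zero. Regard the vertices as an orthonormal basis. Let $A=\operatorname{diag}(a_v)$ and $R=I-A$. Define
\[
Uo=(z+g_1)/\sqrt2,\qquad Ug_i=g_{i+1}\ \ (i<\ell),\qquad Uz=Ug_\ell=0,\qquad V=U\sqrt{AR}.
\]
Then $U^\top V=\sqrt{AR}$. The matrix $\Delta=A-U^\top AU$ is diagonal, with entries $0$ or $h^2$. Also $\|A\|_\op\le2h$ and $\|V\|_\op\le\sqrt{2h}$.

The parameter space has the orthonormal basis $v\otimes e_T$, where $v$ is a vertex and $T\subseteq\{1,\dots,N\}$ has size equal to the depth of $v$. There are $N$ equally likely tasks. The rows of task $\tau$ are the vectors
\[
x^\tau_{v,T}=\sqrt{a_v}\;v\otimes e_T+\sqrt{1-a_v}\;Uv\otimes e_{T\cup\{\tau\}},
\]
where $v$ is not a leaf and $\tau\notin T$. These rows are orthonormal. For $\tau\notin T$, and for $w,w'$ supported at depths $|T|$ and $|T|+1$, we have
\begin{align}
Q_\tau(w\otimes e_T)&=Aw\otimes e_T+Vw\otimes e_{T\cup\{\tau\}},\label{eq:act}\\
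\big|Q_\tau(w\otimes e_T+w'\otimes e_{T\cup\{\tau\}})\big|&=\big|\sqrt A\,w+\sqrt R\,U^\top w'\big|.\label{eq:res}
\end{align}

\paragraph{Two tasks.}
Repeating a task causes no forgetting, so take $\tau\ne\tau'$. Suppose that $T$ contains neither index. By \eqref{eq:act},
\[
Q_{\tau'}P_\tau(w\otimes e_T)=ARw\otimes e_T-AVw\otimes e_{T\cup\{\tau\}}+VRw\otimes e_{T\cup\{\tau'\}}-V^2w\otimes e_{T\cup\{\tau,\tau'\}} .
\]
Apply \eqref{eq:res} to the first two terms and to the last two. Their images under $Q_\tau$ are orthogonal, so
\[
|Q_\tau P_{\tau'}P_\tau(w\otimes e_T)|^2=|\sqrt A\,R\Delta w|^2+|\sqrt A\,[A,V]w|^2\le(2h^5+64h^4)|w|^2 .
\]
Distinct sets $T$ avoiding $\tau$ and $\tau'$ give orthogonal outputs.

Now split an arbitrary unit target as $u=u'+u''$, where $u''$ collects the coordinates whose set $T$ meets $\{\tau,\tau'\}$. Since $|T|\le\ell$, we have $\E|u''|^2\le2\ell/N=2h^4$. Hence
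\[
F^\Pi(2;u)=\tfrac12\E|Q_\tau P_{\tau'}P_\tau u|^2\le2h^5+64h^4+2h^4\le67h^4 .
\]

\paragraph{The full sequence.}
Take $u=o\otimes e_\varnothing$. With probability at least $1-k^2/N\ge1/2$, the tasks $\tau_1,\dots,\tau_k$ are distinct. On this event, \eqref{eq:act} applies at every step. Fix $t$ and put $b=k-t$. The components of $W_ku$ along $e_\varnothing$ and $e_{\{\tau_t\}}$ are $R^ko$ and $-R^bVR^{t-1}o$. Therefore
\[
\langle x^{\tau_t}_{o,\varnothing},W_ku\rangle=\sqrt h\,(1-h)^t\Big[(1-h)^b-\frac{1+(1-2h)^b}2\Big].
\]
Write $1$ and $1-2h$ as $(1-h)\pm h$ and expand. The odd powers of $h$ cancel, so the absolute value is at least
\[
\sqrt h\,(1-h)^{k-2}\binom b2h^2 .
\]
For $t\le k/2$, we have $b\ge k/2\ge2$, and this expression is at least $\sqrt h/(16e)$. Thus at least $\lfloor k/2\rfloor$ of the $k$ tasks have loss at least $h/(16e)^2$. It follows that $F^\Pi(k;u)\ge c/k$. \qed

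\end{document}
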